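# A pairing approach for nonregular designs and its application to maximum generalized resolution at a fixed fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized resolution of a two-level design is $d+1-\rho$, where $d$ is the length of its shortest words and $\rho$ is their largest aliasing index. Quaternary code (QC) designs can make $\rho$ exponentially small, and it has been asked whether they are optimal among all designs. We show that, for fixed $p$, no $(1/4)^p$th-fraction QC design with sufficiently many factors is optimal. For quarter fractions with $m\ge6$ factors, the optimal $\rho$ is within a factor $m^5$ of $2^{2-\lceil m/3\rceil}$. It equals this number whenever $m\equiv1\pmod 3$, with at most seven exceptions. For every fixed fraction $2^{-k}$, $k\ge2$, and large $m$ in $2k-2$ residue classes modulo $2^k-1$, we find the optimal $\rho$ up to a polynomial factor, and up to a constant factor in half of these classes. For partitions of a full factorial into $2^k$ equal blocks, the polynomial accuracy is reached for more than half of all large $m$.

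## 1. Introduction

An experiment with many two-level factors is usually run on a fraction of the level combinations. Some factorial effects are then aliased, and the experimenter wants the aliasing to begin at as high an order as possible and to be weak where it begins.

In a regular design, two effects are either orthogonal or completely aliased. Nonregular designs allow partial aliasing. Deng and Tang (1999) measured this advantage by the generalized resolution $d+1-\rho$, which combines the shortest wordlength $d$ with the largest aliasing index $\rho$ at that length. Xu, Phoa and Wong (2009) survey the subject.

Quaternary codes, brought into design construction by Xu and Wong (2007), are a rich source of designs with small $\rho$. Phoa and Xu (2009) found the best quarter-fraction QC designs, and Zhang et al. (2011) treated one-eighth and one-sixteenth fractions. Phoa (2012) studied general fractions and found a periodic structure for $(1/64)$th-fractions: 126 further factors raise $d$ by 64 and divide an index $\rho<1$ by $2^{16}$. Thus $\rho$ decays like $2^{-d/4}$. These results do not say how small $\rho$ can be outside the QC class. Phoa and Xu (2009, Section 3.3) explicitly left open whether their designs have maximum resolution among all designs.

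Two general restrictions are known. The bound of Friedman (1992) and Bierbrauer (1995) limits $d$, and Krotov (2019) studied partitions into quarter fractions that attain it. A divisibility argument limits $\rho$; see Sarkar and Maitra (2000). Tarannikov (2000, 2014) attained the divisibility bound for a single balanced Boolean function whose resiliency is at least about $0.579$ times its number of variables. Our problem requires several functions and all their products to be controlled together, at the largest possible value of $d$.

This paper shows that the divisibility bound can be approached, and sometimes attained, at that largest value. The method reads the factors in pairs and lets the products already seen choose the next pair. Section 2 gives the notation and Section 3 the construction rules. Section 4 contains the main results. Theorem 2 treats quarter fractions and answers the question of Phoa and Xu in the negative for every $m\ge10$ other than 13 and 14. Theorem 3 treats periodic families at every fixed fraction, Theorem 4 treats partitions into blocks, and Theorem 5 shows that QC designs of a fixed fraction are eventually suboptimal. Section 5 is a summary, and Section 6 contains the proofs.

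## 2. Definitions and notation

Fix $k\ge2$, and put $M=2^k-1$ and $H=\mathbb F_2^k$. The constants $C$, the constants in $O(1)$ and the meaning of "large" depend only on $k$.

A $2^{m-k}$ *design* $D$ is any list of $N=2^{m-k}$ runs from $\{\pm1\}^m$, with repetition allowed. For a set $S$ of factors, let $x_S=\prod_{i\in S}x_i$ and $J_S(D)=\sum_{x\in D}x_S$. A nonempty $S$ with $J_S\ne0$ is a *word* of length $|S|$ and *aliasing index* $|J_S|/N$. Let $d(D)$ be the least wordlength and $\rho(D)$ the largest index at that length. The (generalized) *resolution* is
$$R(D)=d(D)+1-\rho(D).$$
Its maximum over all $2^{m-k}$ designs is denoted by $R(m,k)$. Whenever a resolution is written as $d+1-\rho$, we mean that $d$ is an integer and $0<\rho\le1$.

A *blocking* is a partition of $\{\pm1\}^m$ into $2^k$ blocks of equal size. Its resolution is the least resolution of a block. The maximum over blockings is $R^*(m,k)$, so $R^*(m,k)\le R(m,k)$.

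A *sign function* is a $\pm1$-valued function $F=\sum_S\hat F(S)x_S$ of the factors. Its *terms* are the sets $S$ with $\hat F(S)\neq0$, and its *norm* is $\|F\|=\max_S|\hat F(S)|\le1$. It is *$s$-homogeneous* if all its terms have size $s$. Several functions are *separated* if no two share a term. Multiplication by a monomial preserves the norm, and norms multiply for functions of disjoint sets of factors.

A *system* is a family $(F_a)_{a\in H}$ of sign functions with $F_aF_b=F_{a+b}$, and with $\hat F_a(\emptyset)=0$ for $a\ne0$. Systems correspond to blockings whose blocks $D_b$ are indexed by $b\in H$, through $F_a=(-1)^{a\cdot b}$ on $D_b$. The indicator of $D_b$ is $2^{-k}\sum_a(-1)^{a\cdot b}F_a$, so
$$J_S(D_b)/N=\sum_a(-1)^{a\cdot b}\hat F_a(S).\tag{1}$$
By inversion, all blocks have resolution at least $d$ exactly when no $F_a$ with $a\ne0$ has a term smaller than $d$. In that case, if $\mathcal A$ contains every $a$ for which $F_a$ has a term of size $d$, then
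$$R(D_b)\ge d+1-\sum_{a\in\mathcal A}\|F_a\|.\tag{2}$$
If these functions are separated, the sum may be replaced by a maximum. The componentwise product of systems on disjoint sets of factors is a system.

Give each factor $i$ a *label* $h_i\in H$, with the labels spanning $H$. Then $F_a=\prod_i x_i^{a\cdot h_i}$ is the system of a regular design, with wordlengths
$$w(a)=\#\{i:a\cdot h_i=1\},\qquad a\ne0.$$

Finally, let $z,z'$ be factors not used by the sign functions $A,B$. Their *pairing* is the sign function
$$\langle z,z';A,B\rangle=\frac{z+z'}2A+\frac{z-z'}2B.$$
This is Tarannikov's (2000) pair of quasilinear variables. Its coefficients at $S\cup\{z\}$ and $S\cup\{z'\}$ are $(\hat A(S)\pm\hat B(S))/2$. Hence, if $A,B$ are separated and $s$-homogeneous, their pairing is $(s+1)$-homogeneous with norm $\frac12\max(\|A\|,\|B\|)$.

**Example 1.** On a set $X=\{1,2,3,4\}$ of four factors, let $\omega_X=\langle x_1,x_2;x_3,x_4\rangle$ and $\bar\omega_X=x_X\omega_X$. Both are 2-homogeneous with norm $1/2$.

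## 3. Rules for constructing designs with small aliasing indexes

The first rule collects known facts.

**Rule 1.** *Let $D$ be a $2^{m-k}$ design and $d=d(D)$.*

(a) *If $d\le m-k$, then $\rho(D)\ge2^{d+k-m}$.*

(b) *$Md\le2^{k-1}m$.*

(c) *If $d\ge e$ with $e$ odd, then $R(m+1,k)\ge e+1$.*

(d) *If $d\ge2$, then $R(m-1,k)\ge R(D)-1$.*

The ratio $\rho(D)/2^{d+k-m}$ has a direct meaning. It is the largest deviation of a cell frequency from the mean frequency $2^{m-k-d}$ in a projection onto $d$ factors.

The next rule modifies a regular design in the manner of Vasil'ev's (1962) construction of perfect codes. A *cell of direction* $c\ne0$ is a set of factors with labels in a coset $\{h,h+c\}$, where $h$ is specified. Its *quota* is the number of its factors labelled $h+c$. A *switch of direction* $c$ consists of disjoint cells of direction $c$ and a sign function $\phi$ of their factors. Every term of $\phi$ must meet each cell in exactly its quota of factors.

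**Rule 2.** *Given spanning labels and switches $(c_l,\phi_l)$ on disjoint sets of factors, there is a system in which $F_a$ is $w(a)$-homogeneous and*
$$\|F_a\|=\prod_{l:\,a\cdot c_l=1}\|\phi_l\|.$$

By (1) and the orthonormality of the $F_a$, each block has the same generalized wordlength pattern as the regular design. The next three rules supply functions $\phi$ of small norm. Rule 3 is the essential one: it loses only a polynomial factor even though the quota is half of the cell.

**Rule 3.** *For every $s\ge1$, there is an $s$-homogeneous sign function of $2s$ factors with norm at most $8s^{5/2}2^{-s}$.*

One cell with spare factors removes this loss for several cells at once.

**Rule 4.** *Let $t$ be large, $1\le g\le2^{k-1}$, $1\le s_1,\dots,s_g\le t$ and $u\ge t/13$. Take disjoint sets $X_1,\dots,X_g,Y$ with $|X_l|=2s_l$ and $|Y|=8u$. There is a sign function $\phi$ on their union whose terms have $s_l$ factors in $X_l$ and $u$ factors in $Y$, and*
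$$\|\phi\|\le C\,2^{-s_1-\dots-s_g-u}.$$

**Rule 5.** *Let $r\ge0$ and $1\le s\le2r+2$, or let $r\ge7$ and $s=2r+3$. There is an $s$-homogeneous sign function of $2s+2r$ factors with norm at most $2^{1-s}$.*

Rule 5 follows Tarannikov's method of combining separated functions, adapted to keep them homogeneous. Rules 2–4 give the following replacement for the periodic part of a QC design.

**Theorem 1.** *Let $t$ be large. Suppose that all labels are nonzero and that each nonzero vector occurs $t$, $t-1$ or $t-2$ times. Let $c_1,\dots,c_j$ be distinct nonzero vectors, where $j\in\{0,1,2\}$. There is a system in which every $F_a$ is $w(a)$-homogeneous, and every nonzero $a$ with $a\cdot c_1=\dots=a\cdot c_j=1$ satisfies*
$$\|F_a\|\le\begin{cases}t^C\,2^{-2^{k-2}t},&j=0,\\ t^C\,2^{-(2^{k-1}-1)t},&j=1,\\ C\,2^{-(2^{k-1}-1)t},&j=2.\end{cases}$$

## 4. Pairing approach for designs of maximum resolution

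We begin with quarter fractions. By Theorems 5 and 8 of Phoa and Xu (2009), their best design with $m\ge6$ factors has $d=\lfloor2m/3\rfloor$ and aliasing index
$$\rho_{\rm QC}=1\ \text{ if }3\mid m,\qquad \rho_{\rm QC}=2^{-\lfloor m/6\rfloor}\ \text{ otherwise}.$$

**Theorem 2.** *Let $m\ge6$. Then $R(m,2)=\lfloor2m/3\rfloor+1-\rho$ with $0<\rho\le1$, and the following hold.*

(a) *$2^{2-\lceil m/3\rceil}\le\rho\le m^5\,2^{2-\lceil m/3\rceil}$.*

(b) *If $m\equiv1\pmod3$ and $m\notin\{13,25,37,49,61,73,85\}$, or if $m\in\{11,12\}$, then $\rho=2^{2-\lceil m/3\rceil}$.*

(c) *If $m\ge10$ and $m\ne13,14$, then $\rho<\rho_{\rm QC}$.*

The designs for (b) and (c) are explicit. For $m=3t+1$, the design in (b) has wordlength pattern $A_{2t}=1$, $A_{2t+1}=2$. It therefore also has generalized minimum aberration among all designs, by Xu (2005).

By (a), the designs of Phoa and Xu are optimal for $m=6,7,8$, as they observed. The same holds for $m=9$. Kirienko's classification gives only two arrays of strength five with 128 runs and nine factors [see Krotov (2020), Table 1], and these must be the regular design and the QC design. Thus their question remains open only for $m=13,14$.

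**Example 2.** Split twelve factors into quadruples $X,Y,Z$, and keep the 1024 runs satisfying
$$\bar\omega_X\,\omega_Y\,x_Z=x_X\,\bar\omega_Y\,\omega_Z=1.$$
This design has resolution $8.75$. It is necessarily among the arrays classified by Krotov and Vorob'ev (2020). Rule 1(d) gives a $2^{11-2}$ design of resolution $7.75$ and a $2^{10-2}$ design of resolution $6.75$. All three are optimal. The corresponding QC values are $8$, $7.5$ and $6.5$.

For a general fraction, the divisibility bound gives the correct exponential rate along $2k-2$ periodic families.

**Theorem 3.** *Fix $k\ge2$. Let $i=0$ or $2\le i\le k-1$, let $j\in\{1,2\}$, and put*
$$m=(2^k-1)t-2^i+1-j,\qquad d=2^{k-1}t-\lfloor2^{i-1}\rfloor-j.$$
*For large $t$, we have $R(m,k)=d+1-\rho$, where*
$$1\le\frac{\rho}{2^{d+k-m}}\le\begin{cases}m^C,&j=1,\\ C,&j=2.\end{cases}$$

When $j=2$, no orthogonal array of strength $d$ has the given size. Nevertheless, there is an array of strength $d-1$ whose $d$-factor cell frequencies all lie within a constant of their exponentially large mean.

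For blockings, we can estimate $\rho$ without knowing the optimal integer part explicitly.

**Theorem 4.** *Fix $k\ge2$, let $m$ be large, and write $R^*(m,k)=d+1-\rho$.*

(a) *$2^{d+k-m}\le\rho\le m^C2^{-d/2}$.*

(b) *If $R^*(m+1,k)\ge d+1$, then $\rho\le m^C2^{d+k-m}$.*

(c) *If $R^*(m+2,k)\ge d+2$, then $\rho\le C\,2^{d+k-m}$.*

*For large $m$, these hypotheses depend only on $m$ modulo $2^k-1$. That of (b) holds in exactly $2^{k-1}$ classes, and that of (c) in at least $2^{k-2}$ classes.*

A $(1/4)^p$th-fraction QC design is the image of the $\mathbb Z_4$-code generated by $(V,I_n)$, where $V$ is $n\times p$, under the Gray map
$$0\mapsto(1,1),\quad1\mapsto(1,-1),\quad2\mapsto(-1,-1),\quad3\mapsto(-1,1).$$
The last theorem shows that the rate $2^{-d/4}$ in Phoa (2012) is a limit of this construction.

**Theorem 5.** *Fix $p\ge1$, let $m=2n+2p$ be large, and put $d=\lfloor R^*(m,2p)\rfloor$. Every $(1/4)^p$th-fraction QC design $D$ with $m$ factors has either $d(D)<d$, or $d(D)=d$ and $\rho(D)\ge C^{-1}2^{-d/4}$. Consequently,*
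$$R(D)<R^*(m,2p)\le R(m,2p).$$

**Example 3.** For $(1/64)$th-fractions, Theorem 3 covers ten classes modulo 63. In particular,
$$R(63t-2,6)=32t-1-\Theta(2^{-31t}).$$
The optimal index thus decays at the rate $2^{-62}$ per 126 factors, compared with $2^{-16}$ in the QC families.

## 5. Summary

Adaptive pairing lowers the aliasing indexes of a regular design while keeping its wordlength pattern. It determines the exponential rate of the optimal index for all quarter fractions, and the exact maximum resolution for all but at most seven $m\equiv1\pmod3$ with $m\ge7$. At any fixed fraction, it determines the rate for the families in Theorem 3 and for the blockings in Theorem 4(b).

We have not shown that the polynomial factors are necessary. For $k\ge3$, the rate in the remaining residue classes is also open. For blockings it lies between the two bounds in Theorem 4(a).

## 6. Proofs

### 6.1. Proof of Rules 1 and 2

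For Rule 1(a), let $S$ be a word of length $d$. No proper subset is a word, so a level combination $y$ of $S$ occurs $2^{-d}(N+J_Sy_S)$ times. Since $2^d$ divides $N$, it divides $J_S$.

Part (b) is the Bierbrauer–Friedman bound. It states that a two-level orthogonal array with $m$ factors and strength $d-1$, with repeated runs allowed, has $N\ge2^m(1-m/(2d))$.

For (c), take the runs $(zx,z)$ with $x\in D$ and $z=\pm1$. The new words are the even words of $D$, and the odd words of $D$ with the new factor adjoined.

For (d), keep the $N/2$ runs with $x_m=1$ and delete factor $m$. The new index of $S$ is $|J_S+J_{S\cup\{m\}}|/N$. This vanishes for $0<|S|<d-1$ and is at most $\rho(D)$ for $|S|=d-1$.

For Rule 2, replace the label $h+c$ by $h$ in every cell, and call the resulting labels $h_i'$. Put
$$F_a=\prod_i x_i^{a\cdot h_i'}\prod_l\phi_l^{\,a\cdot c_l}.$$
Then $F_aF_b=F_{a+b}$, and the norm is as stated.

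Consider a cell of size $n$ and quota $s$. According as $(a\cdot h,a\cdot c)$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$, every term of $F_a$ has $0$, $n$, $s$ or $n-s$ factors in the cell. In each case this is the number of its factors with $a\cdot h_i=1$. Factors outside the cells are unchanged. Hence $F_a$ is $w(a)$-homogeneous, and it has mean zero for $a\ne0$. ∎

### 6.2. Proof of Rule 3

Take a complete binary tree of depth $s$. Starting from the root, label each internal node by a uniformly random pair of the factors not used by its ancestors. Given the labels above them, the two subtrees of a node are labelled independently.

At a node labelled $\{i,j\}$, with $i<j$, attach $(x_i+x_j)/2$ to one outgoing edge and $(x_i-x_j)/2$ to the other. For a leaf $\ell$, let $\pi_\ell$ be the product along its path. At every point $x$, exactly one $\pi_\ell$ is nonzero, and its value is $\pm1$. The terms of $\pi_\ell$ are the sets containing exactly one factor from each pair on the path. Their coefficients are $\pm2^{-s}$.

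For $|S|=s$, let $Z(S)$ count the leaves $\ell$ for which $S$ is a term of $\pi_\ell$. We show that some tree satisfies
$$Z(S)\le8s^{5/2}\quad\text{for all }S.\tag{3}$$
The function $\sum_\ell\pi_\ell$ then proves the rule.

Fix $S$. Let $Z_r$ be the corresponding count in a subtree with $2r$ unused factors, of which $r$ lie in $S$. Its first pair is split by $S$ with probability
$$p_r=r^2\Big/\binom{2r}2=\frac r{2r-1}.$$
In that event $Z_r$ is the sum of two independent copies of $Z_{r-1}$, and otherwise it is zero. Also $Z_0=1$. Therefore $\psi_r=\mathbb Ee^{\lambda Z_r}-1$ satisfies
$$\psi_r=2p_r\,\psi_{r-1}(1+\psi_{r-1}/2).$$

Choose $\lambda>0$ so that $\psi_0=1/(4s^{3/2})$. We have $\prod_{i=1}^r2p_i=4^r/\binom{2r}r\le2\sqrt r$. If $r\le s$ and $\psi_0,\dots,\psi_{r-1}\le1/s$, it follows that
$$\psi_r\le2\sqrt s\,\psi_0\Big(1+\frac1{2s}\Big)^s\le\frac{e^{1/2}}{2s}\le\frac1s.$$
By induction, $\mathbb Ee^{\lambda Z(S)}\le2$. Thus
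$$\mathbb E\sum_{|S|=s}e^{\lambda Z(S)}\le2\binom{2s}s\le4^s.$$
Some tree therefore has $\lambda Z(S)\le2s\ln2$ for every $S$. Since $\lambda=\ln(1+\psi_0)\ge\psi_0\ln2$, this gives (3). ∎

### 6.3. Proof of Rule 4

There are $2^u$ separated $u$-homogeneous sign functions of $8u$ factors, each of norm $2^{1-u}$. For $u=1$, take two distinct factors. Given such a family for $u$, divide it into $2^{u-1}$ couples and take four new disjoint pairs of factors. Pairing each couple through each new pair gives the family for $u+1$. Call these functions, placed on $Y$, the *tags*.

On each $X_l$ take a tree satisfying (3), and put $L=\sum s_l$. Now let $\ell$ range over $g$-tuples of leaves, and let $\pi_\ell$ be the product of their functions. Again exactly one $\pi_\ell$ is nonzero at each point. Each set $S\subseteq\bigcup X_l$ is a term of at most $Q=(8t^{5/2})^g$ of these products, with coefficients $\pm2^{-L}$.

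Assign independent uniformly random tags $\tau_\ell$, and let $\phi=\sum_\ell\pi_\ell\tau_\ell$. This sign function has terms of the required form. Put $b=26g+2$. The probability that some $S$ is a term of $b$ products with the same tag is at most
$$4^{gt}\,Q^b\,2^{-u(b-1)}\le Q^b\,2^{-t/13},$$
which is less than one for large $t$. Choose an assignment for which this does not happen.

Because the tags are separated, each coefficient of $\phi$ is then a sum of fewer than $b$ numbers of modulus at most $2^{-L}2^{1-u}$. ∎

### 6.4. Proof of Rule 5

Let $\kappa_r(s)$ be the largest number of separated $s$-homogeneous sign functions of $2s+2r$ factors with norms at most $2^{1-s}$. Single factors give $\kappa_r(1)\ge2r+2$, and Example 1 gives $\kappa_0(2)\ge1$. For $r\ge1$ and $s\ge2$,
$$\kappa_r(s)\ge\kappa_{r-1}(s)+\lfloor\kappa_r(s-1)/2\rfloor.\tag{4}$$
Indeed, both families on the right use $2s+2r-2$ factors. Keep the first family, and combine the second in couples through one new pair. Only the terms of the combined functions meet that pair, so all the functions are separated.

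Two entries are obtained directly. Arrange the factors in numbered pairs, and abbreviate a pair by its number. Let $[ij]$ be the function $\omega$ on pairs $i$ and $j$; its terms meet each of these pairs once. The functions
$$A=\langle3;[45],[46]\rangle,\qquad B=\langle5;[36],[46]\rangle$$
are separated, since their terms meet the pairs $345,346$ and $356,456$, respectively. Thus $\kappa_1(3)\ge2$.

Now (4) gives $\kappa_2(3)\ge5$. Take four such functions $E_1,\dots,E_4$ on pairs $3,\dots,7$, and form
$$\big\langle7;\langle1;A,B\rangle,\langle2;A,B\rangle\big\rangle,\qquad \big\langle1;\langle2;E_1,E_2\rangle,\langle2;E_3,E_4\rangle\big\rangle.$$
Terms of the first function meet just one of pairs 1 and 2, and terms of the second meet both. Thus $\kappa_2(5)\ge2$.

With these two entries, (4) yields the following lower bounds.

| $r$ | $\kappa_r(1),\kappa_r(2),\dots$ |
|---|---|
| 0 | 2, 1 |
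| 1 | 4, 3, 2, 1 |
| 2 | 6, 6, 5, 3, 2, 1 |
| 3 | 8, 10, 10, 8, 6, 4, 2, 1 |
| 4 | 10, 15, 17, 16, 14, 11, 7, 4, 2, 1 |
| 5 | 12, 21, 27, 29, 28, 25, 19, 13, 8, 5, 2, 1 |
| 6 | 14, 28, 41, 49, 52, 51, 44, 35, 25, 17, 10, 6, 3, 1 |
| 7 | 16, 36, 59, 78, 91, 96, 92, 81, 65, 49, 34, 23, 14, 8, 4, 2, 1 |

This proves the rule for $r\le7$. Suppose that a row ends in five entries at least $8,6,4,2,1$, as row 7 does. Starting at the same position, (4) gives entries at least $8,10,9,6,4,2,1$ in the next row. That row is two entries longer and has the same property. Induction completes the proof. ∎

### 6.5. Proof of Theorem 1

We specify the switches and apply Rule 2.

*Case $j=0$.* Let $s=\lfloor(t-2)/(2^k-2)\rfloor$. For each unordered pair $\{h,h'\}$ of distinct nonzero vectors, form a cell with $s$ factors of each label. These cells can be taken disjoint. Make each a switch of direction $h+h'$ by Rule 3.

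A nonzero $a$ has $a\cdot(h+h')=1$ for $2^{k-1}(2^{k-1}-1)$ of the pairs. Their quotas sum to $2^{k-2}t+O(1)$, which gives the bound.

*Case $j=1$.* There are $2^{k-1}-1$ cosets $\{h,h+c_1\}$ not containing zero. For each, form a cell with $t-2$ factors of each label, and make it a switch of direction $c_1$ by Rule 3. If $a\cdot c_1=1$, all these switches contribute to $\|F_a\|$.

*Case $j=2$.* Let $c_3=c_1+c_2$ and $u=\lfloor(t-2)/12\rfloor$. For $l=1,2$, form two cells of direction $c_l$, with $h=c_{3-l}$ and $h+c_l=c_3$:

- one with $5u$ labels $c_{3-l}$ and $5u$ labels $c_3$;
- one with $7u$ labels $c_{3-l}$ and $u$ labels $c_3$.

This uses $12u\le t-2$ factors of each label $c_1,c_2,c_3$. There are $2^{k-1}-2$ cosets $\{h,h+c_1\}$ outside $\{0,c_1,c_2,c_3\}$. For each, add a cell of direction $c_1$ with $t-2$ factors of each label.

For $l=1,2$, Rule 4 turns all cells of direction $c_l$ into one switch. If $a\cdot c_1=a\cdot c_2=1$, then
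$$\|F_a\|\le C\,2^{-12u-(2^{k-1}-2)(t-2)},$$
and $12u=t+O(1)$. ∎

### 6.6. Proof of Theorem 2

(a) Let $t=\lceil m/3\rceil$ and $s=\lfloor t/2\rfloor$. Start with $3t$ factors, $t$ of each nonzero label. For each of the three pairs of labels, use Rule 3 on a cell with $s$ factors of each label. By Rule 2, each $F_a$ with $a\ne0$ is $2t$-homogeneous, with
$$\|F_a\|\le(8s^{5/2}2^{-s})^2\le t^5\,2^{2-t}.$$
By (2), $R(3t,2)\ge2t+1-\min(1,3t^52^{2-t})$.

Apply Rule 1(d) once or twice if $m=3t-1$ or $3t-2$. Rule 1(b) shows that the resulting integer part $\lfloor2m/3\rfloor$ is the largest possible. Since $3t^5\le m^5$, the upper bound on $\rho$ follows. The lower bound is Rule 1(a).

For (b) and (c), a *triple of type* $(s_1,s_2,s_3)$ consists of sign functions $G_1,G_2,G_3$ of $m=s_1+s_2+s_3$ factors. Here $G_a$ is $s_a$-homogeneous, and $G_1G_2G_3$ is the product $P$ of all factors. If every $s_a<m$, the functions $F_a=PG_a$ are the nonconstant members of a system. Each is $(m-s_a)$-homogeneous with norm $\|G_a\|$, and separation is preserved.

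Multiplying triples on disjoint factors adds their types and multiplies their norms. Monomials give triples of every type, and $(\omega,\bar\omega,1)$ has type $(2,2,0)$.

(b) Let $m=3t+1$, $s=\lceil(t+1)/2\rceil$ and $s'=\lfloor(t+1)/2\rfloor$. Split the factors into sets $X,X'$ of sizes $t+s$ and $t+s'$.

For $\sigma\in\{s,s'\}$, put $r=\lfloor(t-\sigma)/2\rfloor$. Then $\sigma\le2r+2$, except when $4\mid t$ and $\sigma=s$. In that case $\sigma=2r+3$ and $r=t/4-1$, which is at least 7 because $t=4,8,\dots,28$ are excluded. Rule 5 therefore gives an $s$-homogeneous $\phi$ on $X$ and an $s'$-homogeneous $\phi'$ on $X'$, with norms at most $2^{1-s}$ and $2^{1-s'}$.

The triple $(\phi\phi',\,x_X\phi,\,x_{X'}\phi')$ has type $(t+1,t,t)$. Only its first member gives words of length $2t$, and its norm is at most $2^{1-t}$. This meets the lower bound in (a).

The triple
$$T=(\omega_X\bar\omega_Y,\ \omega_Y\bar\omega_Z,\ \omega_Z\bar\omega_X)$$
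on three quadruples has type $(4,4,4)$. Its members are separated and have norm $1/4$. This is Example 2, and it settles $m=12$. Rule 1(d) settles $m=11$.

(c) Part (b) covers $m=10,11,12$. For larger multiples of three, multiply $T$ by a triple of monomials of equal degrees to get $\rho\le1/4$.

For $m=17$, multiply $T$ by $(\omega,\bar\omega,1)$ and by monomials of type $(0,0,1)$. The result has type $(6,6,5)$, with $G_1,G_2$ separated and of norm $1/8<\rho_{\rm QC}$.

For $m=20$, consider
$$\big(\omega_X\omega_Y,\ \langle z,z';\bar\omega_X,\bar\omega_Y\rangle,\ \langle z,z';\bar\omega_Y,-\bar\omega_X\rangle\big).$$
The last two members have product $zz'\bar\omega_X\bar\omega_Y$. So this is a triple of type $(4,3,3)$, and all its norms are $1/4$. Multiply it by a reordered copy of type $(3,4,3)$. The result has type $(7,7,6)$ and norms $1/16<\rho_{\rm QC}$. Its first two members are separated because their degrees on the first ten factors differ.

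Further multiplication by $(\omega,\bar\omega,1)$ and by monomials of type $(0,0,2)$ adds six factors. It halves $\|G_1\|$, $\|G_2\|$ and $\rho_{\rm QC}$, and keeps $G_1,G_2$ separated. This covers every $m\equiv2\pmod3$ with $m\ge17$. Rule 1(d) covers $m-1$, for which $\rho_{\rm QC}$ is the same. ∎

### 6.7. Proof of Theorem 3

Put $e=2^{k-1}t-\lfloor2^{i-1}\rfloor$, an even number. By Rule 1(b), a design with $Mt-2^i$ factors has
$$d(D)\le2^{k-1}t-2^{i-1}\frac{2^k}M<e.$$
By Rule 1(c), a design with one factor fewer has $d(D)<e-1$. Thus $R(m,k)<d+1$ for both values of $j$.

For the construction, follow Solomon and Stiffler (1965). Take $t$ copies of each nonzero label, and remove one copy of each nonzero vector of an $i$-dimensional subspace. A linear functional equals one on at most $\lfloor2^{i-1}\rfloor$ of the removed vectors, so all wordlengths are at least $e$.

Remove $j$ further factors with distinct labels $c_1,\dots,c_j$. There remain $m$ factors, and $w(a)\ge e-j=d$ for $a\ne0$. Equality requires $a\cdot c_1=\dots=a\cdot c_j=1$. Since $m-d=(2^{k-1}-1)t+O(1)$, Theorem 1 and (2) give the upper bounds on $\rho$. Rule 1(a) gives the lower bound. ∎

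### 6.8. Proof of Theorem 4

Write $\delta(m)=\lfloor R^*(m,k)\rfloor$. We first use the periodicity idea that Chen and Wu (1991) applied to regular designs. Multiplying a system by the regular system with one copy of each nonzero label gives $\delta(m+M)\ge\delta(m)+2^{k-1}$. Hence $\delta(m+Mt)-2^{k-1}t$ is a nondecreasing integer sequence in $t$. It is bounded by Rule 1(b). So there is an $m_0$ such that
$$\delta(m+M)=\delta(m)+2^{k-1}\qquad(m\ge m_0).\tag{5}$$

Adding an unused factor shows that $\delta(m+1)\ge\delta(m)$. Fixing a factor shortens terms by at most one, so $\delta(m+1)\le\delta(m)+1$. Each period therefore contains exactly $2^{k-1}$ increases. This counts the classes in (b).

Replacing $F_a(x)$ by $F_a(zx)$ shows, as in Rule 1(c), that $\delta(m+1)>\delta(m)$ whenever $\delta(m)$ is odd. Each large odd value is thus taken exactly once, with an increase on both sides. A period contains $2^{k-2}$ odd values, which gives the count in (c).

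Let $j=0,1,2$ in cases (a), (b), (c), respectively, so that $\delta(m+j)=d+j$. Write $m+j=m'+Mt$ with $m_0\le m'<m_0+M$. By (5), there is a system on $m'$ factors whose nonconstant members have no terms smaller than
$$\delta(m')=d+j-2^{k-1}t.$$
In particular, $d=2^{k-1}t+O(1)$ and $m-d=(2^{k-1}-1)t+O(1)$.

Take $t$ copies of each nonzero label, remove one copy of each of $j$ distinct labels $c_1,\dots,c_j$, and apply Theorem 1. Multiply the resulting system by the system on $m'$ factors. The product has $m$ factors and no terms smaller than $d$ for $a\ne0$. Terms of size $d$ require $a\cdot c_1=\dots=a\cdot c_j=1$. Its norms are at most those in Theorem 1, so (2) proves all three upper bounds. The lower bound is Rule 1(a). ∎

### 6.9. Proof of Theorem 5

Let $k=2p$, and let $\mathcal C$ be the quaternary code of $D$. Adding one to a quaternary coordinate sends its Gray pair $(x,x')$ to $(x',-x)$. The images of the $4^p$ cosets of $\mathcal C$ therefore differ only by column permutations and sign changes. They form a blocking of resolution $R(D)$, so $d(D)\le d$. Suppose that $d(D)=d$.

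We use the dual code, as in Hammons et al. (1994). With $\mathrm i^2=-1$, a coordinate $y$ and its Gray pair satisfy
$$\mathrm i^{\pm y}=\frac{1\pm\mathrm i}2\,x+\frac{1\mp\mathrm i}2\,x',\qquad(-1)^y=xx'.$$
Let a nonzero $v\in\mathcal C^\perp$ have $\alpha$ odd entries and $\beta$ entries equal to 2. Its Lee weight is $W(v)=\alpha+2\beta$. The function $\mathrm i^{v\cdot y}$ is a combination of $2^\alpha$ monomials of degree $W(v)$, with coefficients of modulus $2^{-\alpha/2}$. Its average over $D$ is one. Hence $D$ has a word of length $W(v)$ with index at least $2^{-\alpha/2}$.

The indicator of $D$ is $4^{-p}\sum_{v\in\mathcal C^\perp}\mathrm i^{v\cdot y}$, so no other wordlengths occur. Thus $d$ is the least nonzero Lee weight in $\mathcal C^\perp$.

Each coordinate has mean Lee weight at most one over $\mathcal C^\perp$. The $M$ nonzero weights therefore sum to at most $2^{k-1}m$. Each is at least $d$, so each is at most
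$$d+(2^{k-1}m-Md)=d+O(1),$$
by (5). Choose $v$ of weight $d$. Then $2\alpha=W(2v)\le d+O(1)$, and
$$\rho(D)\ge2^{-\alpha/2}\ge C^{-1}2^{-d/4}.$$
For large $m$ this exceeds the upper bound $m^C2^{-d/2}$ in Theorem 4(a). ∎
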